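# Small Jumps and the Memory of the Continuous Time GARCH(p,q) Process with Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a stability condition, the continuous time GARCH process with delay forgets its initial segment exponentially fast. We determine how far the rate can be improved by retaining finitely many numbers from that segment. Suppose the delay densities are smooth and do not vanish at the longest lags $p$ and $q$. Suppose the driving Lévy process is square integrable and of pure jump type, with a regular Lévy density and Blumenthal–Getoor index $\beta<2$. Given the noise, the number of functionals of the initial segment needed to determine the variance up to an error of exponential rate $\gamma$ is then
$$\exp\Big\{\Big(\max\Big\{\frac p2,\ \frac{q\beta}{2+\beta}\Big\}+o(1)\Big)\gamma\Big\},\qquad \gamma\to\infty .$$
The lower bound also holds for continuous nonlinear summaries. When $p=0$, the number is one for compound Poisson noise, of order $\gamma$ for variance gamma noise, and exponentially large for $\beta>0$. Compound Poisson approximations therefore need not preserve the memory of the process.

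*MSC:* 60G51, 60H20, 37H15, 34K50, 62M10.

*Keywords:* continuous time GARCH process; stochastic functional differential equation; Lyapunov spectrum; Blumenthal–Getoor index.

## 1. Introduction

In the ARCH and GARCH models of Engle [7] and Bollerslev [3], the past acts on future volatility through finitely many numbers. The same is true of the COGARCH process of Klüppelberg, Lindner and Maller [11], and of its higher order version due to Brockwell, Chadraa and Lindner [4]. The continuous time GARCH process with delay, or CDGARCH$(p,q)$ process, instead uses whole intervals of lags, of lengths $p$ and $q$. It originates in work of Dunsmuir, Goldys and Tran, and was studied by Nie [17].

Nie observes that the variance process is not Markovian, and shows that it is a locally uniform limit, in probability, of processes driven by compound Poisson noise. Under stability and moment conditions he also proves short memory: the mean and the covariances converge exponentially fast [17, Theorems 4.9, 5.3 and 5.4]. This rests on an expansion of the mean over characteristic roots. For any rate $\gamma$, finitely many functionals of the initial segment determine the mean up to $o(e^{-\gamma t})$.

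We ask how far this can be pushed for the paths themselves. If we keep $d$ numbers from the initial segment, how fast can the remaining dependence on it be made to decay? For smooth delay densities that do not vanish at the longest lags, and for the pure jump noises of Section 3.1, we show that the best rate is asymptotic to
$$\min\Big\{\frac2p,\ \frac{1+2/\beta}{q}\Big\}\log d,\qquad d\to\infty,$$
whenever the minimum is finite. We also cover densities that vanish there to finite order, provided the GARCH density vanishes to no higher order than the ARCH density. The ARCH lag thus enters through the small jumps of the noise, which the compound Poisson approximation discards.

These rates are Lyapunov exponents. Existence of a Lyapunov spectrum for stochastic and random delay equations was established by Mohammed and Scheutzow [15], Mierczyński, Novo and Obaya [14], and Ghani Varzaneh, Riedel and Scheutzow [9]. Such theorems do not say whether infinitely many exponents are finite. Indeed, the examples of Mohammed and Scheutzow [16], which mainly concern the top exponent, include a Poisson driven equation with only one.

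Logarithmic decay of the exponents is classical for constant coefficients [1], and Farmer [8] observed it numerically in a chaotic delay equation. Mallet-Paret and Nussbaum [13] bound all Floquet multipliers from below for periodic equations with a single delay and feedback of one sign. Their method relies on positivity of exterior powers, which is not available here. We know of no earlier lower bound on the higher exponents of a delay equation driven by jumps.

We use instead a feature of GARCH: each jump perturbs the state by an operator of rank one. Exterior powers of the solution operator are therefore affine in each jump size. An inequality of Mahler type [12] then lets us reset selected jumps at a known cost, until a deterministic argument applies. When the lag $p$ dominates, this cost is too high, and we use subharmonicity in a complex parameter, an idea due to Herman [10]. The upper bound uses piecewise polynomial approximation in the spirit of Birman and Solomjak [2].

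Section 2 describes the model and Section 3 contains preliminaries. The main results are in Section 4 and their consequences for approximation in Section 5. All proofs and technical lemmas are in Section 6.

## 2. The CDGARCH Model

Let $p,q\ge0$ with $r:=p\vee q>0$, and let $\eta,c_\mu,c_\nu>0$. Let $L$ be a Lévy process on $[-r,\infty)$ and put $S:=[L,L]$. The returns are $dY_t=\sqrt{X_{t-}}\,dL_t$. By [17, Theorem 4.5], the variance satisfies
$$dX_t=\Big(\eta-c_\mu X_t+\int_{t-p}^t f(t-s)X_s\,ds+\int_{(t-q,t]}h(t-s)X_{s-}\,dS_s\Big)dt+c_\nu X_{t-}\,dS_t .\tag{2.1}$$
Here $f,h\ge0$ vanish outside $[0,p]$ and $[0,q]$ respectively. In the notation of [17], $f(u)=f_\mu(-u)$ and $h(u)=f_\nu(-u)$.

Let $\mathscr D$ be the space of real càdlàg functions on $[-r,0]$, with the supremum norm. Since $S$ is increasing, (2.1) is a linear Stieltjes equation. Almost surely, it has a unique pathwise solution $X^\Phi$ for every initial segment $\Phi\in\mathscr D$.

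**Assumptions 2.1.** There are integers $0\le k_\mu\le k_\nu$ such that:

(a) if $p>0$, then $f\in C^{k_\mu+2}[0,p]$ has a zero of exact order $k_\mu$ at $p$;

(b) if $q>0$, then $h\in C^{k_\nu+2}[0,q]$ has a zero of exact order $k_\nu$ at $q$.

Order zero means a non-zero value, as for truncated exponential densities. The normalization $h(q)=0$ of [17, Proposition 4.6] corresponds to $k_\nu\ge1$. We impose no stability condition.

## 3. Preliminaries

We write $\|V\|_J:=\sup_J|V|$, and $|m|$ for the total variation of a measure $m$. The letters $c,C$ denote positive constants that may change from line to line.

### 3.1. Driving Lévy process

Let $\Pi$ be the Lévy measure of $S$, which is the image of the Lévy measure of $L$ under $x\mapsto x^2$. Put $\bar\Pi(y):=\Pi([y,\infty))$.

**Assumptions 3.1.**

(a) $L$ has no Gaussian part, and $\int y\,\Pi(dy)<\infty$.

(b) $\Pi$ has a density $\Pi'$. For some $y_0>0$, it is bounded on $I_0:=[y_0,\infty)$ and satisfies $\Pi'\le C\,\Pi(I_j)/|I_j|$ on $I_j:=[2^{-j}y_0,2^{1-j}y_0)$ for all $j\ge1$.

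(c) The limit $\rho:=\lim_{y\downarrow0}\log^+\bar\Pi(y)/\log(1/y)$ exists, and $\rho<1$.

The Blumenthal–Getoor index of $L$ is $\beta=2\rho$. Examples are compound Poisson processes with normal jumps and variance gamma processes ($\beta=0$), normal inverse Gaussian processes ($\beta=1$), and tempered stable processes ($0<\beta<2$). Rescaling $S$, $c_\nu$ and $h$, we may take $y_0=1$.

A jump of $S$ has *class* $j$ if its size lies in $I_j$. Let $\mathcal G$ be the $\sigma$-field generated by the times and classes of all jumps. Given $\mathcal G$, the sizes are independent. A jump of class $j$ has size $2^{-j}\xi$, where the conditional density and mean of $\xi$ are bounded uniformly in $j$.

### 3.2. Delay equations driven by a measure

As in [6], we represent the past by the forcing that it exerts on the future. Let $H:=\mathbb C\oplus L^2(0,r)$. For $\zeta=(\zeta_0,F)\in H$ and a complex measure $\tau$ on $(0,\infty)$, consider
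$$dV_t=\big(F(t)-c_\mu V_t+(f*V)(t)+(h*\tau)(t)\big)dt+c_\nu\,\tau(dt),\qquad V_0=\zeta_0 .\tag{3.1}$$
Functions and measures are extended by zero, and all measures have finite variation on bounded sets.

Given a purely atomic complex measure $m$, solve (3.1) with $\tau(dt)=V_{t-}\,m(dt)$ and put $U_t^m\zeta:=(V_t,F_t)$, where
$$F_t(x):=F(t+x)+\int_0^tf(t+x-s)V_s\,ds+\int_{(0,t]}h(t+x-s)\,\tau(ds).$$
We write $\wedge^nU$ for the $n$-th exterior power of $U$. For compact $U$, its norm is the product of the $n$ largest singular values $s_1(U),\dots,s_n(U)$.

**Lemma 3.2.**

(a) We have $U^m_{t+s}=U_s^{m(t+\cdot)}U^m_t$. For $t\ge r$, the operator $U_t^m$ is compact and
$$\|U^m_t\zeta\|\le C\big(\|V\|_{(t-r,t]}+|\tau|((t-r,t])\big).\tag{3.2}$$

(b) The operator $\wedge^nU_t^m$ is affine in the mass of each single atom of $m$. The map $w\mapsto U_t^{m+wm'}$ is entire, and
$$\|\wedge^nU_t^m\|\le\exp\{Cnt+C|m|((0,t])\}.\tag{3.3}$$

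Call a random $m$ *admissible with period $\ell$* if its restrictions to the cells $J_i:=(i\ell,(i+1)\ell]$, $i\geq 0$, are i.i.d. up to translation, with $\mathbb E|m|(J_0)<\infty$. For such $m$, Kingman's theorem and Ruelle's multiplicative ergodic theorem for compact operators [19] give the following facts. The bound (3.3) allows the passage from discrete to continuous time.

Almost surely, the limits $\lambda_n(m):=\lim_t t^{-1}\log s_n(U^m_t)$ exist in $[-\infty,\infty)$. They are deterministic and decrease to $-\infty$, and
$$\Lambda_n(m):=\sum_{j\le n}\lambda_j(m)=\inf_{T\in\ell\mathbb N}\frac1T\,\mathbb E\log\|\wedge^nU^m_T\|,\tag{3.4}$$
where the infimum is also the limit. Moreover, almost surely, for every real $\gamma$,
$$H_\gamma:=\Big\{\zeta:\limsup_{t\to\infty}\tfrac1t\log\|U_t^m\zeta\|<-\gamma\Big\}\quad\text{has codimension}\quad\#\{n:\lambda_n(m)\ge-\gamma\}.\tag{3.5}$$
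The measure $dS$ is admissible with every period. For it we write simply $U_t$, $\lambda_n$ and $\Lambda_n$.

## 4. The memory of the solution

The difference $V^\varphi:=X^{\Phi+\varphi}-X^\Phi$ is linear in $\varphi$ and does not depend on $\Phi$.

**Definition 4.1.** The *memory dimension* $\mathcal N(\gamma)$ is the codimension in $\mathscr D$ of
$$\Big\{\varphi:\ \limsup_{t\to\infty}\tfrac1t\log|V_t^\varphi|<-\gamma\Big\}.$$

It is the least number of linear functionals of $\Phi$ which, given the noise, determine $X^\Phi$ up to an error decaying at a rate greater than $\gamma$.

**Proposition 4.2.** Under Assumptions 2.1 and 3.1, almost surely $\mathcal N(\gamma)=\#\{n:\lambda_n\ge-\gamma\}$ for all $\gamma$. In particular, $\mathcal N(\gamma)$ is finite and deterministic.

Reading division by zero as $+\infty$, put
$$\sigma:=\min\Big\{\frac{k_\mu+2}{p},\ \frac{k_\nu+1+2/\beta}{q}\Big\}.\tag{4.1}$$

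**Theorem 4.3.** Under Assumptions 2.1 and 3.1,
$$\lim_{n\to\infty}\frac{\lambda_n}{\log n}=-\sigma\qquad\text{and}\qquad\lim_{\gamma\to\infty}\frac{\log\mathcal N(\gamma)}{\gamma}=\frac1\sigma .$$
In particular, every exponent is finite if $p>0$ or $\beta>0$.

When $p=\beta=0$ the growth of $\mathcal N$ is subexponential, and it still depends on the small jumps.

**Theorem 4.4.** Suppose Assumptions 2.1 and 3.1 hold and $p=0$.

(a) If $\Pi$ is finite, then $\lambda_2=-\infty$, and $\mathcal N(\gamma)=1$ for all $\gamma\ge c_\mu$.

(b) If $\bar\Pi(y)\asymp\log(1/y)$ as $y\downarrow0$, as for variance gamma noise, then $-\lambda_n\asymp n$ as $n\to\infty$ and $\mathcal N(\gamma)\asymp\gamma$ as $\gamma\to\infty$.

*Remark 4.1.* Formula (4.1) can be read by following an oscillation of wavelength $1/n$. Passing through the end of the GARCH window takes time $p$ and damps it by $n^{-(k_\mu+2)}$. Passing through the end of the ARCH window takes time $q$ and damps it by $n^{-(k_\nu+1)}$ times the increment of $S$ over one wavelength. That increment has mean of order $1/n$, but its typical size is only about $n^{-2/\beta}$. The theorem says that the typical size decides, and that the slower of the two dampings prevails.

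*Remark 4.2.* For truncated exponential densities and normal inverse Gaussian noise, $\log\mathcal N(\gamma)\sim\gamma\max\{p/2,q/3\}$. The transition is at $q=3p/2$, whatever the sizes of the coefficients.

## 5. Approximation

Fix a ball $\mathcal B\subset\mathscr D$ of positive radius, for instance one consisting of positive segments. The best error attainable from $d$ numbers is
$$e_d(t):=\inf_{\psi,\Gamma}\ \sup_{\Phi\in\mathcal B}\ \big\|X^\Phi_{t+\cdot}-\Gamma(\psi(\Phi))\big\|_{[-r,0]} .$$
Here $\psi:\mathcal B\to\mathbb R^d$ is continuous and $\Gamma:\mathbb R^d\to\mathscr D$ is arbitrary. Both may depend on $t$ and on the entire path of $L$.

**Corollary 5.1.** Under Assumptions 2.1 and 3.1, almost surely $t^{-1}\log e_d(t)\to\lambda_{d+1}$ for every $d\ge1$. If $p>0$ or $\beta>0$, this limit is finite and equals $-(\sigma+o(1))\log d$ as $d\to\infty$.

The summaries that we use to attain this rate depend on the future noise. The lower bound holds all the more for summaries that do not. It covers every $d$-dimensional Markovian model driven by $L$, including those of [4], in which $\Phi$ enters only through a continuously chosen initial state.

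Next, let $S^\varepsilon$ retain the jumps of $S$ of size at least $\varepsilon$. These are the approximating noises of [17, Theorem 4.9]. Let $\mathcal N_\varepsilon$ be the corresponding memory dimension.

**Corollary 5.2.** Suppose Assumptions 2.1 and 3.1 hold, and that the second term in (4.1) is strictly smaller than the first. Then for every $\varepsilon>0$,
$$\lim_{\gamma\to\infty}\frac1\gamma\log\frac{\mathcal N(\gamma)}{\mathcal N_\varepsilon(\gamma)}=\frac1\sigma-\frac p{k_\mu+2}>0 .$$
If moreover $p=0$, every approximation has second exponent $-\infty$, while all exponents of the limit are finite.

So the approximation theorem of [17] cannot be strengthened to convergence of the Lyapunov spectrum.

## 6. Proofs

### 6.1. The solution operator

*Proof of Lemma 3.2.* (a) The first identity follows by splitting the convolutions in (3.1) at time $t$, and (3.2) follows from the formula for $F_t$. The map $\zeta\mapsto\zeta_0+\int_0^\cdot F$ is compact into $C[0,t]$. By Gronwall's inequality, $V|_{[0,t]}$ is a bounded linear function of this image. For $t\ge r$, so is $U_t^m\zeta$, by (3.2). This proves compactness.

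(b) The noiseless semigroup $U^0$ has generator
$$(\zeta_0,F)\mapsto\big(F(0)-c_\mu\zeta_0,\ F'+\zeta_0f\big),\qquad F\in W^{1,2}(0,r),\ F(r)=0 .$$
Since $\operatorname{Re}\langle F',F\rangle=-|F(0)|^2/2$, the real part of its quadratic form is at most $C\|\zeta\|^2$. Hence $\|U^0_t\|\le e^{Ct}$.

An atom of mass $y$ acts as $I+yB$, where $B\zeta:=\zeta_0\,(c_\nu,h)$. Variation of constants gives
$$U_t^m=\sum_{j\ge0}\ \sum_{0<t_1<\dots<t_j\le t}m\{t_1\}\cdots m\{t_j\}\;U^0_{t-t_j}B\cdots BU^0_{t_1},$$
and the series converges absolutely in norm. This proves analyticity, and reduces (3.3) to the case of finitely many atoms. As $B$ has rank one, $\wedge^n(I+yB)$ is affine in $y$. Its norm is at most $1+|y|\|B\|$, because at most one singular value of $I+yB$ exceeds $1$. Factorizing $U_t^m$ at the atoms gives the remaining claims. ∎

*Proof of Proposition 4.2.* The equation is real, so we may complexify $\mathscr D$. Define the bounded operator $\iota:\mathscr D\to H$ by
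$$\iota\varphi:=\Big(\varphi(0),\ \int_{-r}^0f(\cdot-s)\varphi(s)\,ds+\int_{(-r,0]}h(\cdot-s)\varphi(s-)\,dS_s\Big).$$
Then $V_t^\varphi$ is the first component of $U_t\iota\varphi$. By (3.2) and $S_t=O(t)$, the space in Definition 4.1 is $\iota^{-1}H_\gamma$. In view of (3.5), it suffices to show that $\iota$ maps onto $H/H_\gamma$.

Start the homogeneous equation at time $-r$ from the state $\zeta$. Let $\Sigma\zeta\in\mathscr D$ be its path on $[-r,0]$, and let $U^-\zeta$ be its state at time $0$. Then $U^-=\iota\Sigma$. By (3.5) applied from time $-r$, the space $(U^-)^{-1}H_\gamma$ has the same finite codimension as $H_\gamma$. So $U^-$ maps onto $H/H_\gamma$, and hence so does $\iota$. ∎

### 6.2. Three lemmas

Put $K:=k_\nu+2$ and $a_h:=-h^{(k_\nu)}(q)/(k_\nu+1)!$, with $a_h:=0$ if $q=0$. The first lemma shows that a solution is locally close to a spline.

**Lemma 6.1.** Let $V$ solve (3.1) with an arbitrary $\tau$. Let $\ell$ be small, and let $J\subset(0,\infty)$ be a left-open, right-closed interval of length at most $2\ell$. There is a polynomial $P$ of degree less than $K$ such that, for $t\in J$,
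$$\begin{aligned}\Big|V_t-P(t)-a_h\int_{J-q}(t-q-s)_+^{K-1}\tau(ds)\Big|\le C\Big\{&\|F\|_{L^1(J)}+\ell\|V\|_J+|\tau|(J)\\&+\ell^{k_\mu+2}\|V\|_{J-[0,p]}+\ell^K|\tau|(J-[0,q])\Big\}.\end{aligned}$$

*Proof.* Integrate (3.1). Up to a constant, the terms containing $F$, $c_\mu$ and $c_\nu$ are bounded on $J$ by the first three error terms.

If $q>0$, the term containing $h$ is $\int G(t-s)\,\tau(ds)$, where $G(u):=\int_0^uh$. We split according to the position of $s$.

- For $s\notin J-[0,q]$, the function $t\mapsto G(t-s)$ is constant on $J$.
- For $s\in J$, it is $O(\ell)$.
- For $s\in J-q$, put $u=t-q-s$. Taylor's formula gives
$$G(q+u)=G(q)-a_hu^{K-1}+a_hu_+^{K-1}+O(\ell^K).$$
- For all other $s$, it is of class $C^K$ on $J$, and so lies within $O(\ell^K)$ of a polynomial of degree less than $K$.

If $p>0$, treat the term containing $f$ in the same way, with $V_s\,ds$ in place of $\tau(ds)$. For $s\in J-p$, the primitive of $f$ is a constant plus $O(\ell^{k_\mu+1})$, and the mass of $J-p$ is at most $2\ell\|V\|_{J-p}$. In the last case use Taylor polynomials of degree $k_\mu+1<K$. ∎

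**Lemma 6.2.** Let $\rho<\theta<1$ and $0<\delta\le1$, and let $J$ be a bounded interval. Using only their classes, one can mark finitely many jumps of $S$ in $J$ so that the unmarked jumps have total size at most $\delta$. The expected number of marked jumps is at most $C_\theta(1+|J|\delta^{-\theta})^{1/(1-\theta)}$.

*Proof.* Give a jump of class $j$ the weight $x:=\min\{1,\delta^{-1}\sup I_j\}$, and let $Q:=\sum x^\theta$ over the jumps in $J$. Mark those with $x\ge x_*:=(1+Q)^{-1/(1-\theta)}$. The unmarked jumps have total size at most $\delta Qx_*^{1-\theta}\le\delta$. The number of marked jumps is at most $Qx_*^{-\theta}\le(1+Q)^{1/(1-\theta)}$.

Since $\int y^\theta\,\Pi(dy)<\infty$, we have $\mathbb EQ\le C|J|\delta^{-\theta}$. As $Q$ is a Poisson sum of terms in $[0,1]$, its cumulants lie in $[0,\mathbb EQ]$. Hence $\|1+Q\|_{L^a}\le C_a(1+\mathbb EQ)$ for every $a\ge1$, which gives the bound. ∎

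**Lemma 6.3.** Put $\Psi(m):=\mathbb E\log\|\wedge^nU^m_T\|$. Let $\mathcal M$ be a $\mathcal G$-measurable set of jumps in $(0,T]$ with $\mathbb E\#\mathcal M<\infty$. The following hold with $C$ independent of $n$ and $T$.

(a) Form $m$ from $dS$ by resetting the jumps in a $\mathcal G$-measurable set $\mathcal M_1\subset\mathcal M$ to $1$, and the other jumps in $\mathcal M$ to $0$. Then
$$\Psi(m)\le\Psi(dS)+C\,\mathbb E\#\mathcal M+(\log2)\,\mathbb E\sum_{s\in\mathcal M_1}\operatorname{class}(s).$$

(b) Form $m$ from $dS$ by multiplying the jumps in $\mathcal M$ by $w\in\mathbb C$. Then
$$\Psi(m)\le\Psi(dS)+C|w-1|^{1/6}\,\mathbb E\#\mathcal M .$$

*Proof.* By (3.3), all the expectations of logarithms are defined in $[-\infty,\infty)$. Condition on $\mathcal G$ and change the jumps one at a time. When changing a jump $2^{-j}\xi$, condition also on all the other sizes. By Lemma 3.2(b), the exterior power is then $a+\xi b$ for fixed operators $a$ and $b$. If both vanish there is nothing to prove. Otherwise, by homogeneity, assume $\|a\|+\|b\|=1$.

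Choose a linear functional of norm one whose values $a',b'$ at $a,b$ satisfy $\max\{|a'|,|b'|\}\ge1/2$. For $0<x<1/4$, consider the event $\|a+\xi b\|\le x$. If $|b'|\ge\sqrt x$, it confines $\xi$ to an interval of length $2\sqrt x$. Otherwise $|a'|\ge1/2$, and it forces $\xi\ge1/(4\sqrt x)$. In both cases its probability is at most $C\sqrt x$. Therefore
$$\mathbb E\|a+\xi b\|^{-1/3}\le C.\tag{6.1}$$

By Jensen's inequality, $\mathbb E\log\|a+\xi b\|\ge-C$. Since $\|a\|\le1$ and $\|a+2^jb\|\le2^j$, this proves (a).

For (b), the inequality $\log(1+x)\le6x^{1/6}$ gives
$$\log\|a+w\xi b\|\le\log\|a+\xi b\|+6|w-1|^{1/6}\,\xi^{1/6}\,\|a+\xi b\|^{-1/6}.$$
Now apply the Cauchy–Schwarz inequality and (6.1). ∎

### 6.3. The upper bound

We allow the noise to be amplified, because this is needed in Section 6.5.

**Proposition 6.4.** Let $\rho<\theta<1$ and $0\le\kappa<1$. Put
$$\sigma_{\theta,\kappa}:=\min\{(k_\mu+2)/p,\ (k_\nu+1+1/\theta-\kappa)/q\}.$$
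Then $\Lambda_n(m)\le-(\sigma_{\theta,\kappa}-o(1))\,n\log n$, uniformly over admissible $m$ with period $1$ and $|m|\le2n^\kappa\,dS$.

*Proof.* Fix $0<\sigma'<\sigma_{\theta,\kappa}$ and an integer $T$ with $\sigma'(T-2r)>1$. Put
$$\ell:=1/\lceil n/\log n\rceil,\qquad\gamma:=\sigma'\log(1/\ell),\qquad\delta':=2n^\kappa\ell^{1/\theta}.$$
Apply Lemma 6.2 with $\delta=\ell^{1/\theta}$ in each cell $J_i\subset(0,T]$ of length $\ell$. On average, $O(1)$ jumps per cell are marked.

Impose the following linear conditions on $\zeta$: $V_{t-}=0$ at each marked time, and $V=0$ at $K$ equally spaced points in each cell. Their number $D$ does not depend on $m$, and $\mathbb ED\le CT/\ell=o(n)$.

Let $\zeta$ satisfy these conditions with $\|\zeta\|=1$, and put $A:=\max_ie^{\gamma i\ell}\|V\|_{J_i}$. The first conditions give $|\tau|(J_i)\le\delta'\|V\|_{J_i}$. Apply Lemma 6.1 on $J_i$, counting the integral as part of the error. By the second conditions and Lagrange interpolation, $P$ is at most a constant times the bound for the error. Since $\gamma\ell\to0$, we obtain
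$$A\le Ce^{\gamma r}+CA\big\{\ell+\delta'+\ell^{k_\mu+2}e^{\gamma p}+\ell^{k_\nu+1}\delta'e^{\gamma q}\big\}.$$
The expression in braces tends to zero, by the choice of $\sigma'$. Thus $A\le Ce^{\gamma r}$ for large $n$, and (3.2) gives
$$s_{D+1}(U^m_T)\le\epsilon_n:=C\ell^{-1}e^{-\gamma(T-2r)}<1 .$$

Using (3.3) for the product of the first $\min\{D,n\}$ singular values,
$$\log\|\wedge^nU^m_T\|\le CnT+Cn^\kappa(S_T-S_0)+(n-D)^+\log\epsilon_n .$$
Take expectations and use (3.4). This gives
$$\limsup_{n\to\infty}\ \sup_m\frac{\Lambda_n(m)}{n\log n}\le-\frac{\sigma'(T-2r)-1}{T}.$$
Finally let $T\to\infty$ and $\sigma'\uparrow\sigma_{\theta,\kappa}$. ∎

### 6.4. The lower bound from the small jumps

In this subsection we assume that $\Pi$ is infinite and
$$q>0,\qquad(k_\nu+1)p<(k_\mu+2)q.\tag{6.2}$$
For a large integer $N$, define $\ell$, $g$ and $\gamma$ by
$$\ell:=\frac q{N+1/2},\qquad g:=\log(1/\ell),\qquad\ell^{K-1}e^{\gamma q}=g.$$
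Then $\gamma\sim(k_\nu+1)g/q$. In the first half of each cell $J_i$, take the $K$ separated windows
$$W_{i,l}:=i\ell+\Big(\frac{(2l-2)\ell}{4K},\ \frac{(2l-1)\ell}{4K}\Big],\qquad1\le l\le K .$$

**Lemma 6.5.** Fix an integer $R\ge2$, and let $N$ be sufficiently large. Let $m$ be admissible with period $\ell$. Suppose that $m$ has a unit atom at a point $t_{i,l}$ of each $W_{i,l}$, and that its other atoms have total variation at most $\ell$ in each cell. Then $\lambda_n(m)\ge-\gamma$ for all $n\le K(N-\lceil N/R\rceil)$.

*Proof.* Consider complex arrays $a=(a_{i,l})$ that vanish whenever $i\ge N$ or $R$ divides $i$. They form a space of dimension $K(N-\lceil N/R\rceil)$. Solve (3.1) with $\zeta=0$, taking $\tau$ to be $V_{t-}\,m(dt)$ plus an atom of mass $a_{i,l}$ at each $t_{i,l}$. The state at time $N\ell$ is linear in $a$, and afterwards it evolves by the homogeneous equation. By (3.5) applied from time $N\ell$, it suffices to show that $\sup_te^{\gamma t}|V_t|<\infty$ implies $a=0$.

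Suppose this supremum is finite. Put $\tau_{i,l}:=\tau\{t_{i,l}\}=V_{t_{i,l}-}+a_{i,l}$, and
$$A:=\sup_ie^{\gamma i\ell}\big(\|V\|_{J_i}+g\,|\tau|(J_i)\big)<\infty,\qquad b_i:=e^{\gamma i\ell}\max_l|V_{t_{i,l}-}| .$$

Apply Lemma 6.1 on $J=(i\ell,(i+\tfrac32)\ell]$. Among the points $t_{i',l}$, the interval $J-q$ contains exactly those with $i'=i-N$. Hence, on $J$,
$$\Big|V_t-P(t)-a_h\sum_l\tau_{i-N,l}\,(t-q-t_{i-N,l})_+^{K-1}\Big|\le C\epsilon Ae^{-\gamma i\ell},\tag{6.3}$$
where the sum is absent for $i<N$, and
$$\epsilon:=\ell+g^{-1}+\ell^{k_\mu+2}e^{\gamma p}+\gamma^{-1}+\ell g .$$
The term $\ell g$ accounts for the other atoms in $J-q$. The term $\gamma^{-1}$ comes from summing a geometric series over the cells:
$$\ell^K|\tau|(J-[0,q])\le C\,\frac{\ell^Ke^{\gamma q}}{g\,\gamma\ell}\,Ae^{-\gamma i\ell}=\frac C\gamma\,Ae^{-\gamma i\ell}.$$
By (6.2), $\epsilon\to0$ as $N\to\infty$.

The knots $q+t_{i-N,l}$ lie in the second half of $J_i$. The spline in (6.3) is therefore one polynomial at the $K$ points $t_{i,l}$, and another at the $K$ points $t_{i+1,l}$. Lagrange interpolation bounds these polynomials on $J$ by $Ce^{-\gamma i\ell}(b_i+\epsilon A)$ and $Ce^{-\gamma i\ell}(b_{i+1}+\epsilon A)$ respectively.

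Their difference is $a_h\sum_l\tau_{i-N,l}(t-q-t_{i-N,l})^{K-1}$. By the Vandermonde determinant, these $K$ powers form a basis of the polynomials of degree less than $K$. All nodes and knots are separated by at least $\ell/(4K)$, so the constants are uniform after rescaling by $\ell$. As $a_h\neq0$, it follows that
$$e^{\gamma i\ell}\Big(\|V\|_{J_i}+\ell^{K-1}\sum_l|\tau_{i-N,l}|\Big)\le C(b_i+b_{i+1}+\epsilon A).$$
Now $\ell^{K-1}e^{\gamma N\ell}\sim g$, and the other atoms of $\tau$ contribute at most $\ell gA$ to $A$. Hence
$$A\le C\big(\sup_ib_i+\epsilon A\big).\tag{6.4}$$

If $a_{i,\cdot}=0$, then $\tau_{i,l}=V_{t_{i,l}-}$, so $b_i\le A/g\le\epsilon A$. This covers all $i\ge N$ and all multiples of $R$. For $i<N$ there are no knots in (6.3), so $b_{i+1}\le C(b_i+\epsilon A)$. Iterating at most $R$ times gives $\sup_ib_i\le C_R\,\epsilon A$. For large $N$, (6.4) then forces $A=0$. Thus $V=0$ and $\tau=0$, and so $a=0$. ∎

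**Proposition 6.6.** Suppose $\Pi$ is infinite and (6.2) holds.

(a) If $\rho>0$, then $\Lambda_n\ge-\big(\frac{k_\nu+1+1/\rho}q+o(1)\big)\,n\log n$.

(b) If $\bar\Pi(y)\ge c\log(1/y)$ for small $y$, then $\Lambda_n\ge-Cn^2$ for large $n$.

*Proof.* Fix $R$, and take the least $N$ with $K(N-\lceil N/R\rceil)\ge n$. Then $g\sim\log n$ and $K/\ell\sim n/(q(1-1/R))$.

In each window, let $t_{i,l}$ be the earliest jump among those of least class. Mark jumps in each cell by Lemma 6.2 with $\delta=\ell$, so that $O(1)$ per cell are marked on average. Reset the jumps at the points $t_{i,l}$ to $1$, and the other marked jumps to $0$. The resulting measure $m$ satisfies the hypotheses of Lemma 6.5, so $\Lambda_n(m)\ge-n\gamma$.

The class of the jump at $t_{i,l}$ exceeds $j$ with probability $\exp\{-\ell\,\bar\Pi(2^{-j})/(4K)\}$. Hence Lemma 6.3(a) and (3.4) give
$$\Lambda_n\ge-n\gamma-\frac{C+K\chi(\ell)}\ell,\qquad\chi(\ell):=(\log2)\sum_{j\ge0}e^{-\ell\,\bar\Pi(2^{-j})/(4K)} .$$

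In case (a), for each $0<\rho'<\rho$ we have $\bar\Pi(2^{-j})\ge2^{j\rho'}$ for large $j$. Therefore $\chi(\ell)\le g/\rho'+O(1)$. Let $n\to\infty$, and then let $\rho'\uparrow\rho$ and $R\to\infty$.

In case (b), $\chi(\ell)=O(1/\ell)$, and we take $R=2$. ∎

### 6.5. The lower bound from the GARCH lag

In this subsection the first term in (4.1) is strictly smaller than the second. Thus $p>0$ and $\sigma=(k_\mu+2)/p$. We begin with very small noise.

**Lemma 6.7.** There are a constant $M>0$ and numbers $\gamma_n\sim\sigma\log n$ with the following property for large $n$. If $m$ is admissible with period $1$ and $|m|((i,i+1])\le n^{-M}$ for all $i$, then $\lambda_n(m)\ge-\gamma_n$.

*Proof.* Hats denote Laplace transforms. Put $\Delta(z):=z+c_\mu-\hat f(z)$.

*Step 1: the roots of $\Delta$.* Integrating by parts $k_\mu+2$ times gives, for $\operatorname{Re}z\le-1$,
$$\frac{\Delta(z)}z=1-\Theta(z)\big(1+O(|z|^{-1})\big)+O(|z|^{-1}),\qquad\Theta(z):=-\frac{f^{(k_\mu)}(p)\,e^{-pz}}{z^{k_\mu+2}} .$$
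Along any sequence with $\operatorname{Re}z\to-\infty$, we therefore have $\Delta(z)/z\to0$ if and only if $\Theta(z)\to1$. In that case $\Delta(z+u)/z\to1-e^{-pu}$ locally uniformly in $u$. The limit has a simple zero at $u=0$, so by Hurwitz's theorem, eventually
$$\Delta\text{ has a root within distance }C|\Delta(z)/z|\text{ of }z.\tag{6.5}$$

For a suitable constant $w_*\in\mathbb C$, the points $w_l:=w_*-\sigma\log l+2\pi\mathrm il/p$ satisfy $\Theta(w_l)\to1$. So there are roots $z_l=w_l+o(1)$. Put $n_1:=\lceil n\log n\rceil$ and $z_*:=w_*-\sigma\log n_1$. Then
$$z_l=z_*+2\pi\mathrm il/p+\epsilon_l\quad(n_1<l\le n_1+n),\qquad\epsilon:=\max_l|\epsilon_l|\to0 .$$

*Step 2: a line free of roots.* In the strip $|\operatorname{Re}(z-z_*)|\le4$, any point with $|\Delta(z)|\le1$ has $\Theta(z)=1+o(1)$, and hence $|z|\asymp n_1$. Since $\Delta$ has exponential type, Jensen's formula shows that the strip contains $O(n_1)$ roots.

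We can thus choose $\gamma=\gamma_n\in-\operatorname{Re}z_*+[2,3]$ so that the line $\operatorname{Re}z=-\gamma$ is at distance at least $c/n_1$ from every root. By (6.5), $|\Delta|\ge c$ on this line. Also $|\hat f|+|\hat h|\le n^C$ on $\operatorname{Re}z\ge-\gamma$, which gives $|z|\le|\Delta(z)|+n^C$ there. Therefore
$$|z+\gamma+1|\le n^C|\Delta(z)|\qquad\text{on }\operatorname{Re}z=-\gamma.\tag{6.6}$$

*Step 3: solutions that decay too fast.* Let $\zeta=(0,F)\in H_\gamma$. For $\operatorname{Re}z\ge-\gamma$, equation (3.1) gives
$$\Delta(z)\hat V(z)=\hat F(z)+\big(c_\nu+\hat h(z)\big)\hat\tau(z).\tag{6.7}$$
Put $A:=\big(\sum_ie^{2\gamma i}\|V\|^2_{(i,i+1]}\big)^{1/2}<\infty$, and note that $|\tau|((i,i+1])\le n^{-M}\|V\|_{(i,i+1]}$. Below, $C$ does not depend on $M$.

On the line, $\hat\tau(z)/(z+\gamma+1)$ is the Fourier transform of $t\mapsto\int_{(0,t]}e^{s-t}e^{\gamma s}\tau(ds)$. By Young's inequality, the $L^2$ norm of this function is at most $n^{C-M}A$. So (6.6), (6.7) and Plancherel's theorem yield
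$$\|e^{\gamma\,\cdot}V\|_{L^2}\le n^C\big(\|F\|+n^{-M}A\big).$$
Bounding the supremum of $|V|$ by its average plus the variation of $V$, we also get from (3.1)
$$\|V\|_{(i,i+1]}\le\int_i^{i+1}|F|+C\int_{i-r}^{i+1}|V|+C|\tau|([i-r,i+1]).$$
Together these give $A\le n^C(\|F\|+n^{-M}A)$. For large $M$, therefore, $A\le n^C\|F\|$.

The roots $z_l$ of Step 1 satisfy $\operatorname{Re}z_l\ge1-\gamma$. Evaluating (6.7) at them gives
$$|\hat F(z_l)|\le n^{C-M}\|F\|,\qquad n_1<l\le n_1+n.\tag{6.8}$$

*Step 4: a subspace that avoids $H_\gamma$.* Take $F(x)=e^{z_*x}\phi(x)\mathbf 1_{[0,p]}(x)$, where $\phi$ lies in the span of the functions $e^{2\pi\mathrm ilx/p}$, $n_1<l\le n_1+n$. Then $\|F\|\le\|\phi\|_{L^2(0,p)}$ and
$$\hat F(z_l)=\int_0^pe^{-2\pi\mathrm ilx/p}\,e^{-\epsilon_lx}\phi(x)\,dx .$$
Expand $e^{-\epsilon_lx}$ in a power series. Use Parseval's identity for the first term and Bessel's inequality for the others. This gives
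$$\Big(\sum_l|\hat F(z_l)|^2\Big)^{1/2}\ge\sqrt p\,(2-e^{p\epsilon})\,\|\phi\|_{L^2(0,p)} .$$
If $M>C+1$ and $n$ is large, this contradicts (6.8) unless $\phi=0$. So an $n$-dimensional subspace meets $H_\gamma$ only in $0$, and (3.5) completes the proof. ∎

**Proposition 6.8.** If the first term in (4.1) is strictly smaller than the second, then $\Lambda_n\ge-(\sigma+o(1))\,n\log n$.

*Proof.* By the strict inequality, we can fix $\theta\in(\rho,1)$ and $\kappa\in(0,1)$ with $\sigma_{\theta,\kappa}=\sigma$. Apply Lemma 6.2 in each interval $(i,i+1]$ with $\delta=n^{-M}$. For some constant $M'>0$, the expected number of marked jumps per interval is at most $n^{M'}$.

Form $m_w$ from $dS$ by multiplying the marked jumps by $w\in\mathbb C$, and put $u(w):=\Lambda_n(m_w)$. By Lemma 3.2(b) and Fatou's lemma, each function
$$w\mapsto2^{-j}\,\mathbb E\log\|\wedge^nU^{m_w}_{2^j}\|$$
is subharmonic. These functions decrease to $u$ by subadditivity, so $u$ is subharmonic. By the three circles theorem for subharmonic functions [18, Section 2.6], $u^*(x):=\max_{|w-1|=x}u(w)$ is a convex function of $\log x$.

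Lemma 6.7, Proposition 6.4 and Lemma 6.3(b) give, respectively,
$$u^*(1)\ge u(0)\ge-n\gamma_n,\qquad u^*(n^\kappa)\le-(\sigma-o(1))\,n\log n,\qquad u^*(n^{-6M'})\le\Lambda_n+C .$$
With $\alpha:=\kappa/(\kappa+6M')$, convexity yields
$$-n\gamma_n\le\alpha(\Lambda_n+C)-(1-\alpha)(\sigma-o(1))\,n\log n .$$
Since $\alpha>0$ does not depend on $n$ and $\gamma_n\sim\sigma\log n$, the claim follows. ∎

### 6.6. The memory dimension and approximation

By positivity of the coefficients, $V^\varphi_t\ge e^{-c_\mu t}$ for $\varphi\equiv1$. Hence $\mathcal N(\gamma)\ge1$ for $\gamma\ge c_\mu$. Since the exponents decrease, we also have
$$\frac{\Lambda_{2n}-\Lambda_n}n\le\lambda_n\le\frac{\Lambda_n}n,\tag{6.9}$$
where the first inequality requires $\Lambda_n$ to be finite.

*Proof of Theorem 4.3.* Proposition 6.4, with $\kappa=0$ and $\theta\downarrow\rho$, gives $\limsup\Lambda_n/(n\log n)\le-\sigma$. If $\sigma=\infty$, then (6.9) gives $\lambda_n/\log n\to-\infty$.

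Let $\sigma<\infty$. If the second term in (4.1) attains the minimum, then $\rho>0$ and (6.2) holds, so Proposition 6.6(a) applies. Otherwise Proposition 6.8 applies. In both cases $\Lambda_n\sim-\sigma n\log n$, and (6.9) gives $\lambda_n\sim-\sigma\log n$.

The statement about $\mathcal N$ now follows from Proposition 4.2. ∎

*Proof of Theorem 4.4.* When $p=0$, the second component of $U_q\zeta$ is
$$\sum_{0<s\le q}\Delta S_s\,V_{s-}\,h(q-s+\cdot).\tag{6.10}$$

(a) We use a long gap between jumps, as in the Poisson example of [16]. With positive probability the sum (6.10) is empty, and then $U_q$ has rank at most one. So $\Lambda_2=-\infty$ by (3.4), and the claim follows.

(b) Fix a small $a>0$. For large $n$, the expected number of jumps in $(0,q]$ of size at least $e^{-an}$ is at most $n/4$. Since $\int y^{1/4}\Pi(dy)<\infty$, the expected total size of the other jumps is $O(e^{-3an/4})$. By Markov's inequality, with probability at least $1/2$ there are fewer than $n$ of the former, and the latter sum to at most $e^{-an/2}$.

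On this event, (6.10) and (3.3) give
$$s_{n+1}(U_q)\le Ce^{C(S_q-S_0)}e^{-an/2}.$$
Use (3.3) for the product of the first $n$ singular values, and also off the event. Then (3.4) gives $\Lambda_{2n}\le Cn-cn^2$. Proposition 6.6(b) gives $\Lambda_n\ge-Cn^2$, and $\Lambda_n\le Cn$ by (3.3). Now (6.9) and monotonicity give $-\lambda_n\asymp n$, and Proposition 4.2 gives $\mathcal N(\gamma)\asymp\gamma$. ∎

*Proof of Corollary 5.1.* We use real spaces and the operators $\iota$, $\Sigma$ and $U^-$ from the proof of Proposition 4.2. Constants may be random, but do not depend on $t$. Let $t\ge2r$.

For the upper bound, let $\psi(\Phi)$ be the coordinates of $\iota\Phi$ along the first $d$ right singular vectors of $U_{t-r}$. Let $\Gamma$ return the path segment of any initial condition in $\mathcal B$ with these coordinates. By (3.3),
$$e_d(t)\le Ce^{C(S_t-S_{t-r})}s_{d+1}(U_{t-r}),$$
and $S_t-S_{t-r}=o(t)$.

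For the lower bound we use the antipodal argument of DeVore, Howard and Micchelli [5]. Let $\Phi^0$ be the centre of $\mathcal B$. In the span of the first $d+1$ right singular vectors of $U_tU^-$, take the sphere of radius $c$, where $c$ is so small that $\Phi^0+\Sigma\zeta\in\mathcal B$ whenever $\|\zeta\|\le c$. By the Borsuk–Ulam theorem, $\psi(\Phi^0+\Sigma\zeta)=\psi(\Phi^0-\Sigma\zeta)$ for some $\zeta$ on this sphere. One of these two initial segments has error at least $\|V^{\Sigma\zeta}\|_{[t-r,t]}$. By (3.2),
$$e_d(t)\ge\frac{c\,s_{d+1}(U_tU^-)}{1+S_t-S_{t-r}} .$$

Both bounds have exponential rate $\lambda_{d+1}$. The last statement follows from Theorem 4.3. ∎

*Proof of Corollary 5.2.* The Lévy measure of $S^\varepsilon$ satisfies Assumptions 3.1 with $y_0=\varepsilon$ and $\rho=0$. Apply Theorem 4.3 to both noises, and Theorem 4.4(a) to $S^\varepsilon$ when $p=0$. ∎

## References

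[1] R. Bellman and K. L. Cooke. *Differential-Difference Equations*. Academic Press, 1963.

[2] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73 (1967), 331–355.

[3] T. Bollerslev. Generalized autoregressive conditional heteroskedasticity. *J. Econometrics* 31 (1986), 307–327.

[4] P. Brockwell, E. Chadraa and A. Lindner. Continuous-time GARCH processes. *Ann. Appl. Probab.* 16 (2006), 790–826.

[5] R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63 (1989), 469–478.

[6] O. Diekmann, S. A. van Gils, S. M. Verduyn Lunel and H.-O. Walther. *Delay Equations*. Springer, 1995.

[7] R. F. Engle. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica* 50 (1982), 987–1007.

[8] J. D. Farmer. Chaotic attractors of an infinite-dimensional dynamical system. *Physica D* 4 (1982), 366–393.

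[9] M. Ghani Varzaneh, S. Riedel and M. Scheutzow. A dynamical theory for singular stochastic delay differential equations I. arXiv:1903.01172.

[10] M. R. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.* 58 (1983), 453–502.

[11] C. Klüppelberg, A. Lindner and R. Maller. A continuous-time GARCH process driven by a Lévy process: stationarity and second-order behaviour. *J. Appl. Probab.* 41 (2004), 601–622.

[12] K. Mahler. On some inequalities for polynomials in several variables. *J. London Math. Soc.* 37 (1962), 341–344.

[13] J. Mallet-Paret and R. D. Nussbaum. Tensor products, positive linear operators, and delay-differential equations. arXiv:1210.0919.

[14] J. Mierczyński, S. Novo and R. Obaya. Lyapunov exponents and Oseledets decomposition in random dynamical systems generated by systems of delay differential equations. arXiv:1809.06397.

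[15] S.-E. A. Mohammed and M. K. R. Scheutzow. Lyapunov exponents of linear stochastic functional differential equations driven by semimartingales. Part I. *Ann. Inst. H. Poincaré Probab. Statist.* 32 (1996), 69–105.

[16] S.-E. A. Mohammed and M. K. R. Scheutzow. Lyapunov exponents of linear stochastic functional differential equations. Part II. Examples and case studies. *Ann. Probab.* 25 (1997), 1210–1240.

[17] A. Nie. A continuous time GARCH(p,q) process with delay. arXiv:1804.08824.

[18] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[19] D. Ruelle. Characteristic exponents and invariant manifolds in Hilbert space. *Ann. of Math.* 115 (1982), 243–290.
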